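# The Number of Paths Ranked to Find the Path with Minimum-Cost Norm Value under Uniform Random Costs

Claude

*Autonomous unpublished manuscript*

In a network with $k$ criteria, the path whose cost vector has minimum Euclidean norm can be found by ranking the paths by the sum of their costs until a stopping condition holds. In this work, the number of loopless paths ranked is estimated for fixed $k\ge2$ and independent costs that are uniform on $[0,1]$. In a grid of fixed dimension with terminals $L$ arcs apart, its logarithm has order $\sqrt L$, in expectation and in probability. The same is true of the position of the optimal path in the ranking, so no better stopping condition can change this order. In a sparse Erdős–Rényi network with connected terminals, the number has an explicit geometric limit law. The grid result rests on a counting theorem that also holds for one criterion: the logarithm of the number of paths within $\Delta$ of the shortest has order $\sqrt{L\Delta}$, for $1/L\ll\Delta\le L$.

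**Keywords:** multiobjective shortest path; ranking paths; average-case analysis; first-passage percolation

## 1. INTRODUCTION

In the multiobjective shortest path problem, each arc carries $k$ costs and a utility function is often used to select one nondominated path. Paixão, Martins, Rosa, and Santos [14] proposed the Euclidean norm of the cost vector for this purpose. One of their algorithms lists the paths in increasing order of the sum of the criteria. It stops when this sum reaches $\sqrt k$ times the best norm found.

The running time of that algorithm is governed by the number of paths ranked, which is left as an unknown parameter in [14]. With uniform costs, the experiments reported there needed 2 or 3 paths on random networks and between 4 and 102 on grids. The minimum-sum and minimum-norm paths often coincided. It is natural to ask whether these observations persist in large networks.

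Later work on minimum-norm paths has concentrated on worst-case approximation [4, 12]. For random costs and fixed $k$, the expected number of nondominated paths is polynomial [15], but this does not bound a ranking, which also lists dominated paths. Cost-constrained paths in the complete graph are studied in [10]. For one criterion, the joint limit law of the first few paths is known in sparse random graphs [3, 5]. In lattices, the number of exactly optimal paths grows exponentially when the weights have atoms [6, 13]. We know of no earlier determination of the number of near-optimal lattice paths for continuous weights, nor of an average-case analysis of the ranking algorithm.

In this paper, we take $k\ge 2$ fixed and independent uniform costs, and show that the two families of networks behave very differently. In sparse Erdős–Rényi networks, the number of ranked paths is asymptotically geometric, and the two optimal paths coincide with positive limiting probability (Theorem 4). In a square grid with $n$ nodes and terminals at opposite corners, they coincide with probability tending to zero. The minimum-norm path appears only at position $\exp(\Theta(n^{1/4}))$, in probability (Theorem 3). Thus, on large grids, the algorithm lists far more paths than the whole nondominated set contains.

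The exponent has a simple explanation. Suppose that the shortest path had independent detours with extra costs $1/L,2/L,3/L,\dots$. The paths with excess at most $\Delta$ would correspond to partitions of integers up to $L\Delta$ into distinct parts, and their number would be $\exp(\Theta(\sqrt{L\Delta}))$. A positive density of cheap local excitations is familiar from the droplet heuristics for polymers [8]. Theorems 1 and 2 prove that this count has the correct exponential order when all detours, of every size, are included.

## 2. THE RANKING ALGORITHM AND RELATED QUANTITIES

### 2.1. The Model

Consider a directed network with $n$ nodes, no multiple arcs, and terminals $s\ne t$. All paths are loopless. The set of paths from $s$ to $t$, assumed nonempty, is denoted by $\mathcal P$, and $L$ is the least number of arcs in such a path. The network has *degree at most $d$* if each node is adjacent, in either direction, to at most $d$ others. A *grid* is a cube of $\mathbb Z^D$, $D\ge2$, with two opposite arcs between nearest neighbors and with arbitrary terminals. For a grid, $d=2D$.

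Each arc $e$ has a cost vector $\mathbf c_e=(c_e^1,\dots,c_e^k)$. All components of all arcs are independent and uniform on $[0,1]$. This is the continuous version of the uniform instances of [14]. The *weight* of $e$ is $x_e=\sum_l c_e^l$, and its density is at most 1. For a path $p$, put $f(p)=\sum_{e\in p}\mathbf c_e$ and $x(p)=\sum_{e\in p}x_e$.

Let $p_{sum}$ and $p_{norm}$ be the almost surely unique minimizers of $x(p)$ and $\|f(p)\|$ over $\mathcal P$. Put $T=x(p_{sum})$, and note that $T\le kL$.

**Definition 1.** *For $\Delta\ge0$, let $N(\Delta)$ be the number of paths $p\in\mathcal P$ with $x(p)\le T+\Delta$. For $k\ge2$, let*

$$W=\sqrt k\,\|f(p_{norm})\|-T,\qquad K=N(W),\qquad K_0=N\big(x(p_{norm})-T\big).$$

Since $x(p)\le\sqrt k\|f(p)\|$, we have $K_0\le K$. Almost surely, Algorithm 2 of [14] ranks these $K$ paths and stops at the next one, if there is one. The optimal path occupies position $K_0$, so every stopping rule must rank at least $K_0$ paths. Ranking paths with loops as well can only increase both numbers.

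In Sections 2, 3, and 4.1, the letters $c$ and $C$ denote positive constants that depend only on $k$ and $d$ and may change from line to line.

### 2.2. The Imbalance of a Path

Let $k\ge2$ and $\mathbf 1=(1,\dots,1)$. Put $Z_e=\mathbf c_e-(x_e/k)\mathbf 1$, and call $Z(p)=\sum_{e\in p}Z_e$ the *imbalance* of $p$. Then

$$Q(p):=k\|f(p)\|^2=x(p)^2+k\|Z(p)\|^2. \tag{1}$$

Given all the weights, the vectors $Z_e$ are independent. Their coordinates are exchangeable and add up to zero, so they have conditional mean zero. Also, $\|Z_e\|^2\le\|\mathbf c_e\|^2\le x_e$. We write $Z^*=Z(p_{sum})$.

**Lemma 1.** *In every network, $\mathbb E\|Z^*\|^2\le kL$ and $\mathbb EW\le k/2$.*

**Proof.** The weights determine $p_{sum}$. Given the weights, the mean of $\|Z^*\|^2$ is therefore at most $T$. By (1), $W\le\sqrt{Q(p_{sum})}-T\le k\|Z^*\|^2/(2T)$. ■

The next lemma shows that a small increase in weight cannot change the imbalance by much.

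**Lemma 2.** *In every network and for $0<\delta\le L/4$,*

$$\mathbb E\max\{\|Z(p)-Z^*\|:\ p\in\mathcal P,\ x(p)\le T+\delta\}\le C\sqrt{L\delta}.$$

**Proof.** Put $z(p)=f_1(p)-f_2(p)$ and, for $|\tau|\le1/2$, let $T(\tau)=\min_{p\in\mathcal P}\{x(p)+\tau z(p)\}$. We use an inequality of Yu [16, (1.4) and Corollary 1]: if the $U_l$ are independent and uniform on $[0,1]$ and $b_l>0$, then $\sum_{l\le k}b_lU_l$ stochastically dominates $(\prod_l b_l)^{1/k}\sum_{l\le k} U_l$. Applying it on each arc with $b=(1+\tau,1-\tau,1,\dots,1)$ gives $\mathbb ET(\tau)\ge(1-\tau^2)\mathbb ET$.

Hence, the nonnegative variables $\Gamma(\tau)=T+\tau z(p_{sum})-T(\tau)$ satisfy

$$\mathbb E[\Gamma(\tau)+\Gamma(-\tau)]\le2\tau^2kL.$$

If $x(p)\le T+\delta$ and $\tau>0$, then $T(\pm\tau)\le T+\delta\pm\tau z(p)$, so

$$|z(p)-z(p_{sum})|\le\frac{\delta+\Gamma(\tau)+\Gamma(-\tau)}{\tau}.$$

Take $\tau=\sqrt{\delta/L}$. The same argument applies to every pair of criteria, and $\|V\|\le\sum_{i<l}|V_i-V_l|$ whenever $V\perp\mathbf 1$. ■

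### 2.3. Light Arcs

Assume that the degree is at most $d$, and fix $v>0$ with $2d(2v)^{1/10}\le\mathrm e^{-1}$. An arc is *light* if $x_e\le v$. Let $\mathcal C(w)$ be the component of the node $w$ in the undirected graph formed by the light arcs.

**Lemma 3.** *(a) Suppose that the arcs are marked independently, each with probability at most $2v$. With probability at least $1-2\mathrm e^{-L}$, no path of $\mathcal P$ has more than a tenth of its arcs marked.*

*(b) For every node $w$ and integer $r\ge1$, $\Pr(|\mathcal C(w)|\ge r)\le\mathrm e^{1-r}$.*

**Proof.** For (a), a union bound gives a failure probability of at most $\sum_{m\ge L}d^m2^m(2v)^{m/10}$. For (b), at most $d^{2(r-1)}$ trees with $r$ nodes contain $w$. Each of them lies in the light graph with probability at most $(2v)^{r-1}$. ■

## 3. THE NUMBER OF NEAR-SHORTEST PATHS

The results on $N(\Delta)$ in this section hold for every $k\ge1$.

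### 3.1. Upper Bound

Put $\Lambda=1$ for a grid, and $\Lambda=1+\log n$ for any other network of degree at most $d$. Let $M_m$ be the maximum of $\sum_{w\in p}|\mathcal C(w)|$ over the paths $p$ that start at $s$ and have at most $m$ arcs. The grid case of the following estimate is of a standard type (see [9]). We include a proof for completeness.

**Lemma 4.** *For $m\ge1$, $\mathbb EM_m\le C\Lambda m$ and $\mathbb EM_m^2\le Cm^4$.*

**Proof.** The variable $M_m$ is at most $m+1$ times the largest $|\mathcal C(w)|$ among the nodes within $m$ steps of $s$. There are at most $\min\{n,(d+1)^m\}$ such nodes. Lemma 3(b) now gives the second inequality, and also the first one with $\Lambda=1+\log n$.

For a grid, call $w$ *$r$-bad* if $|\mathcal C(w)|\ge r$. Let $M_{m,r}$ be the largest number of $r$-bad nodes on one of the paths considered. Since $M_m\le\sum_rM_{m,r}$, it suffices to show that $\mathbb EM_{m,r}\le Cm/r^2$. Put $\ell=r^{D+2}$. If $m\le\ell$, then $\mathbb EM_{m,r}\le(3\ell)^D\mathrm e^{1-r}\le C/r^2$.

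If $m>\ell$, tile the lattice with cubes of side $\ell$, and cut the path into $h=\lceil m/\ell\rceil$ pieces of at most $\ell$ arcs. There are at most $3^{Dh}$ possible sequences of cubes in which the pieces start. Each sequence confines the path to a region with at most $h(3\ell)^D$ nodes.

Nodes in the same residue class modulo $2r$ are $r$-bad independently. Thus, the number $X$ of $r$-bad nodes in one class and one region satisfies

$$\log\mathbb E\,\mathrm e^X\le(\mathrm e-1)h(3\ell)^D\mathrm e^{1-r}\le Ch.$$

By Jensen's inequality, the maximum of $X$ over the regions has mean at most $Ch$. Adding over the $(2r)^D$ classes gives $\mathbb EM_{m,r}\le Cr^Dm/\ell=Cm/r^2$. ■

For $\beta>0$, define

$$\Xi=\sum_{p\in\mathcal P}\mathrm e^{-\beta(x(p)-T)},\qquad \mu(p)=\mathrm e^{-\beta(x(p)-T)}/\Xi .$$

Then, simultaneously for all $\Delta\ge0$,

$$\log N(\Delta)\le\beta\Delta+\log\Xi. \tag{2}$$

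We bound $\log\Xi$ by the entropy of the probability measure $\mu$. The point is that, at a given node, $\mu$ seldom hesitates between two outgoing arcs. This is proved by fixing all but one weight, as in isolation arguments [1].

**Lemma 5.** *If $\beta\ge4d$, then $\mathbb E\log\Xi\le C\Lambda L/\beta$.*

**Proof.** The entropy of $\mu$ is $H=\log\Xi+\beta\sum_p\mu(p)(x(p)-T)$, which is at least $\log\Xi$. Reveal a path with law $\mu$ one arc at a time. The chain rule and the concavity of entropy give

$$H\le\sum_{u\ne t}\mu(u\in p)H_u,$$

where $H_u$ is the entropy of the arc by which $p$ leaves $u$, given that $u\in p$.

*Step 1: One node.* The law of this arc has the form $\nu_e\propto\mathrm e^{-\beta x_e}\Xi_e$, where $\Xi_e$ does not depend on the weights of the arcs leaving $u$. Ignore the arcs with $\Xi_e=0$, and let $e_0$ be the most likely arc. Using $-y\log y\le\min\{\sqrt y,1-y\}$, we obtain

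$$H_u\le2\sum_{e\ne e_0}\sqrt{\nu_e/\nu_{e_0}}\le2\sum_{\{e,e'\}}\exp\Big(-\tfrac12\big|\beta(x_e-x_{e'})-\log(\Xi_e/\Xi_{e'})\big|\Big).$$

The mean of each exponential with respect to $x_e$ is at most $4/\beta$.

Let $\mu^u$ be the measure obtained by setting the weights of the arcs leaving $u$ to zero. It does not depend on those weights, and $\mu(u\in p)\le\mu^u(u\in p)$. Therefore,

$$\mathbb EH\le\frac{4d^2}{\beta}\sum_{u\ne t}\mathbb E\,\mu^u(u\in p). \tag{3}$$

*Step 2: Returning from $\mu^u$ to $\mu$.* Let $U$ be the set of nodes reachable from $u$ along light arcs when the arcs leaving $u$ have weight zero. If $t\notin U$, every path through $u$ leaves $U$ by an arc $e=(w,w')$ with $w\ne u$ and $x_e>v$. Thus,

$$\mu^u(u\in p)\le1_{\{t\in U\}}+\sum_{e=(w,w'),\ w\ne u}1_{\{w\in U,\ x_e>v\}}\,\mu^u(e\in p).$$

Fix one term of the sum. The event $w\in U$ depends neither on $x_e$ nor on the arcs leaving $u$. When that term is nonzero, give these arcs, at most $d+1$ in number, arbitrary new weights in $[0,v/2]$, and compare with the weights defining $\mu^u$. A path containing $e$ saves at least $v/2$ on $e$ and pays at most $v/2$ on leaving $u$. A path avoiding $e$ does not become shorter. So the probability that $e\in p$ does not decrease. Moreover, $u\in\mathcal C(w)$ for the new weights.

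Put $F=\Pr(x_e\le v/2)$. Averaging over the new weights yields

$$\mathbb E\big[1_{\{w\in U,\ x_e>v\}}\mu^u(e\in p)\big]\le F^{-d-1}\,\mathbb E\big[1_{\{u\in\mathcal C(w)\}}\mu(e\in p)\big].$$

Similarly, $\Pr(t\in U)\le F^{-d}\Pr(u\in\mathcal C(t))$. Adding over $u$ and $e$, we find

$$\sum_{u\ne t}\mathbb E\,\mu^u(u\in p)\le C\,\mathbb E\sum_{p\in\mathcal P}\mu(p)\sum_{w\in p}|\mathcal C(w)|. \tag{4}$$

*Step 3: Long paths.* Since $\Xi\ge1$, $x(p)\ge T$, and $\beta\ge4d$, we have $\mu(p)\le\mathrm e^{4dkL}\mathrm e^{-4dx(p)}$. Also, $\mathbb E\,\mathrm e^{-4dx_e}\le1/(4d)$. The expected $\mu$-mass of the paths with $m$ arcs is therefore at most $\mathrm e^{4dkL}4^{-m}$. This is at most $2^{-m}$ when $m\ge m_0=6dkL$.

By the Cauchy–Schwarz inequality and Lemma 4, the expectation on the right of (4) is at most

$$\mathbb EM_{m_0}+C\sum_{m>m_0}2^{-m/2}m^2\le C\Lambda L.$$

Together with (3), this proves the lemma. ■

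**Theorem 1.** *In a network of degree at most $d$, $\mathbb E\log N(\Delta)\le C\sqrt{\Lambda L\Delta}$ for $0<\Delta\le L$. If $k\ge2$, then $\mathbb E\log K\le C\sqrt{\Lambda L}$.*

**Proof.** Use (2) and Lemma 5 with $\beta=4d\sqrt{\Lambda L/\Delta}$. For the second statement, take $\Delta=W$ and $\beta=4d\sqrt{\Lambda L}$ in (2), and use Lemma 1. ■

### 3.2. Lower Bound

Now let the network be a grid. We create cheap detours by modifying the weights locally. This method goes back to van den Berg and Kesten [2]; see also [11, 13], and [6] for the device of modifying many places at once. The pattern theorem of [11] concerns one fixed local pattern, whereas we need detours whose extra cost tends to zero with $L$.

**Definition 2.** *For each arc $e=(a,b)$, fix a path from $a$ to $b$ along the other three sides of a unit square. Let $p\in\mathcal P$ contain $e$. Along those three sides, let $a'$ be the last node that lies on the part of $p$ from $s$ to $a$, and let $b'$ be the next node that lies on $p$. The **bypass** $q_e$ is the portion of the three sides from $a'$ to $b'$, and $p_e$ is the subpath of $p$ from $a'$ to $b'$.*

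The subpath $p_e$ contains $e$. The bypass has at most three arcs, and it has no arc or interior node on $p$.

Put $R=\lceil6k/v\rceil$ and $\varepsilon=1/(4k(2R+1))$. The *zone* of $e=(a,b)$ is the set of nodes within $2R+3$ steps of $a$. Two arcs are *separated* if their zones are disjoint. Let $B$ be a constant bounding the number of arcs that are not separated from a given arc, including that arc.

**Definition 3.** *An arc $e$ of $p=p_{sum}$ is an **$\eta$-tie** if $p_e$ has at most $2R+1$ arcs, $\varepsilon v\le x_e\le1$, and $x(q_e)-x(p_e)\le\eta$. It is **admissible** if it is not light, and $p$ has $R$ arcs immediately before it and $R$ arcs immediately after it, each group having weight at least $3k$.*

Once $p$ is given, both properties depend only on the weights inside the zone of $e$.

For an admissible arc $e$, let $\gamma$ be the subpath formed by $e$ and those $2R$ arcs. Let $I$ be the set of interior nodes of $q_e$. A *guard* is an arc that has an end in $I$ and does not belong to $q_e$.

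**Lemma 6.** *Suppose that all weights lie in $(0,k]$, that $p$ is the unique shortest path, and that $e$ is admissible. Let $0<\eta\le1/2$, and define new weights $x'$ as follows:*

1. *Multiply the weights on $\gamma$ by $\varepsilon$.*
2. *Give the guards arbitrary weights in $[1/2,1]$.*
3. *Give the arcs of $q_e$ arbitrary positive weights with $0<x'(q_e)-x'(p_e)<\eta$.*

*Then, $p$ is the unique shortest path for $x'$, and $e$ is an $\eta$-tie.*

**Proof.** Since $x(p_e)\le x(q_e)\le3k$, the subpath $p_e$ is contained in $\gamma$. Moreover, $x'(\gamma)\le1/4$. So it is enough to prove that $x'(p')>x'(p)$ for every $p'\in\mathcal P$ other than $p$. This certainly holds for the weights obtained after the first operation alone.

Suppose that $p'$ uses no guard. If it uses no arc of $q_e$, the last two operations do not affect it. Otherwise, it contains all of $q_e$. Replacing $q_e$ by $p_e$ then gives a strictly shorter walk, which the last two operations do not affect. In both cases, $x'(p')>x'(p)$.

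Now suppose that $p'$ uses a guard. Let $a^-$ and $b^+$ be the ends of $\gamma$, and let dist denote distance for the original weights. Let $\sigma$ be the part of $p'$ up to its first node in $\gamma\cup I$, with the last arc removed if that node is in $I$. No arc of $\sigma$ has been modified.

If $\sigma$ ends on $\gamma$, then $x(\sigma)\ge\operatorname{dist}(s,a^-)$. Otherwise, $b'$ can be reached from the end of $\sigma$ with at most three arcs. By admissibility,

$$x(\sigma)\ge\operatorname{dist}(s,b')-3k\ge\operatorname{dist}(s,a^-).$$

In the same way, $p'$ has an unmodified final part, arc-disjoint from $\sigma$, of weight at least $\operatorname{dist}(b^+,t)$. The guard belongs to neither part. Hence,

$$x'(p')\ge\operatorname{dist}(s,a^-)+\tfrac12+\operatorname{dist}(b^+,t)>x'(p).\qquad■$$

**Lemma 7.** *There is a constant $c_0\in(0,1]$ such that, for $0<\eta\le1/2$, the path $p_{sum}$ has at least $c_0L\eta$ pairwise separated $\eta$-ties with probability at least $1-C\mathrm e^{-cL\eta}$.*

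**Proof.** By increasing $C$, we may assume that $L\eta$ is larger than any given constant. Let $\mathcal G$ be the event of Lemma 3(a), with the light arcs marked.

Suppose that $\mathcal G$ holds and that $p_{sum}$ has $m$ arcs. At most $m/5$ groups of $R$ consecutive arcs contain more than $R/2$ light arcs. Every other group has weight at least $Rv/2\ge3k$. So at least $m-m/10-2m/5-2R\ge L/4$ arcs are admissible. Among them, $h=\lceil L/(4B)\rceil$ are pairwise separated.

Let $G$ be the number of $\eta$-ties, and let $1\le j\le h$. For a path $p$ and a set $J$ of $j$ pairwise separated arcs of $p$, consider the events

$$\mathcal E_{p,J}=\{p_{sum}=p,\ \text{the arcs of }J\text{ are admissible},\ G<j\},$$

$$\mathcal E'_{p,J}=\{p_{sum}=p,\ \text{the arcs of }J\text{ are }\eta\text{-ties},\ G\le(B+1)j\}.$$

Starting from a configuration in $\mathcal E_{p,J}$, apply Lemma 6 to the arcs of $J$, one after another. This is legitimate because their zones are disjoint. At most $Bj$ arcs change their status as ties, so the result lies in $\mathcal E'_{p,J}$.

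We compare volumes in the cube of all cost components. The arcs to be modified are determined by $p$ and $J$. Projecting away the costs of the guards and bypasses does not decrease the volume of $\mathcal E_{p,J}$. Scaling the cost vectors on the subpaths $\gamma$ multiplies the volume by $\varepsilon^{k(2R+1)j}$.

Over each resulting point, the allowed costs of the guards and bypasses have volume at least $(c\eta)^j$. Indeed, each arc of $J$ has at most $4d$ guards. The weight of its bypass must lie in an interval of length $\eta$ inside $[\varepsilon v,1]$, where the density of a sum of at most $3k$ uniform variables is bounded below. Hence, $\Pr(\mathcal E'_{p,J})\ge(c\eta)^j\Pr(\mathcal E_{p,J})$.

Every configuration belongs to at most $2^{(B+1)j}$ of the events $\mathcal E'_{p,J}$. Therefore,

$$\binom hj\Pr(\mathcal G,\ G<j)\le\sum_{p,J}\Pr(\mathcal E_{p,J})\le(c\eta)^{-j}2^{(B+1)j}.$$

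Since $\binom hj\ge(h/j)^j$, we get $\Pr(\mathcal G,\ G<j)\le(C'j/(L\eta))^j$ for a constant $C'\ge4B$. For $j=\lfloor L\eta/(\mathrm eC')\rfloor$, this is at most $\mathrm e^{-j}$. Finally, any $j$ ties include at least $j/B$ pairwise separated ones. ■

Given a set of pairwise separated ties, we may replace $p_e$ by $q_e$ for any subset of them. Different subsets give different loopless paths.

**Theorem 2.** *In a grid, for $0<\Delta\le L$,*

$$\Pr\big(\log N(\Delta)<c\sqrt{L\Delta}\big)\le C\mathrm e^{-c\sqrt{L\Delta}}.$$

**Proof.** Take $\eta=\frac12\sqrt{\Delta/L}$. We may assume that $L\eta\ge1$. Outside the exceptional event of Lemma 7, choose $j=\lceil c_0L\eta\rceil\le2L\eta$ separated $\eta$-ties. They produce $2^j$ paths, each of weight at most $T+j\eta\le T+\Delta$. ■

By Theorems 1 and 2, $\mathbb E\log N(\Delta)$ lies between two constant multiples of $\sqrt{L\Delta}$ in every grid, for $C/L\le\Delta\le L$. They also show that the $j$th shortest path exceeds the shortest by an amount of order $(\log j)^2/L$ in probability, when $j\to\infty$ and $\log j=o(L)$.

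## 4. THE NUMBER OF RANKED PATHS

### 4.1. Grid Networks

To bound $K_0$ from below, we first use the ties to improve the norm of $p_{sum}$. We then use Lemma 2 to show that no path with a very small excess can achieve the same improvement.

**Theorem 3.** *Let $k\ge2$, and let the network be a grid. For $L^{-1/10}\le\lambda\le1$, with probability at least $1-C\lambda$,*

$$c\lambda^4\sqrt L\ \le\ \log K_0\ \le\ \log K\ \le\ \sqrt L/\lambda .$$

*In particular, $\mathbb E\log K_0$ and $\mathbb E\log K$ are $\Theta(\sqrt L)$ as $L\to\infty$, and $\Pr(p_{sum}=p_{norm})\le CL^{-1/10}$.*

**Proof.** The upper bounds follow from Theorem 1 and Markov's inequality. For the lower bound, we may assume that $L$ is large. Each step below discards an event of probability at most $C\lambda$.

*Step 1: The shortest path is imbalanced.* Put $z_e=c^1_e-c^2_e$. By Lemma 3(a), we may assume that $p_{sum}$ has at least $0.9L$ arcs with $|z_e|>v$. Given all the $x_e$ and $|z_e|$, the signs of the $z_e$ are independent and uniform.

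The Littlewood–Offord inequality of Erdős [7] states that a sum with independent uniform signs, in which at least $m$ terms have size at least $v$, falls in a given open interval of length $2v$ with probability at most $C/\sqrt m$. Since $|\sum_{e\in p_{sum}}z_e|\le\sqrt2\|Z^*\|$, it follows that $\Pr(\|Z^*\|<\lambda\sqrt L)\le C\lambda$. Together with Lemma 1, this allows us to assume that

$$\lambda\sqrt L\le\|Z^*\|\le\sqrt L/\lambda. \tag{5}$$

*Step 2: A better path exists.* Let $\eta=a\lambda/\sqrt L$, where the constant $a\le1/2$ is chosen below. By Lemma 7, we may select $j=\lceil c_0L\eta\rceil$ separated $\eta$-ties $e_1,\dots,e_j$, using a rule that depends only on the weights.

Put $\zeta_i=Z(q_{e_i})-Z(p_{e_i})$. Let $Z_0$ be the sum of the $Z_e$ over the arcs of $p_{sum}$ outside all the $p_{e_i}$. Write $Z_0=\|Z_0\|\mathbf u$, with $\mathbf u$ a unit vector orthogonal to $\mathbf 1$. Given the weights and $Z_0$, the $\zeta_i$ are independent, have mean zero, and are bounded by a constant.

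Since $\varepsilon v\le x_{e_i}\le1$, the vector $\mathbf c_{e_i}/x_{e_i}$ is conditionally uniform on the simplex. So $\langle\mathbf u,Z_{e_i}\rangle$ is bounded by 1 and has variance $x_{e_i}^2/(k(k+1))\ge c$. By Jensen's inequality, the conditional mean of $|\langle\mathbf u,\zeta_i\rangle|$ is at least $c$. The conditional mean of its negative part is half as large.

Let $p'$ be obtained from $p_{sum}$ by taking exactly those bypasses with $\langle\mathbf u,\zeta_i\rangle<0$, and put $Y=Z(p')-Z^*$. By Chebyshev's inequality, $\langle\mathbf u,Y\rangle\le-cj$ except with probability $C/j$. Both $\|Y\|$ and $\|Z^*-Z_0\|$ are at most $Cj$. Thus,

$$\|Z(p')\|^2-\|Z^*\|^2=2\langle Z_0,Y\rangle+2\langle Z^*-Z_0,Y\rangle+\|Y\|^2\le-cj\|Z^*\|+Cj^2.$$

Also, $x(p')^2-T^2\le j\eta(2kL+j\eta)\le Cj^2$, because $L\eta\le j/c_0$. By (1) and (5),

$$Q(p_{sum})-Q(p')\ge c_1j\lambda\sqrt L-C_1j^2,$$

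where $c_1$ and $C_1$ do not depend on $a$. Take $a=\min\{1/2,\ c_1/(4C_1)\}$. For large $L$, we have $c_0a\lambda\sqrt L\le j\le2a\lambda\sqrt L$. So there is a constant $c_2\in(0,1]$ such that

$$Q(p_{sum})-Q(p_{norm})\ge c_2\lambda^2L. \tag{6}$$

The exceptional probabilities in this step are at most $C\lambda$, since $\lambda\sqrt L\ge1/\lambda$.

*Step 3: No early path is as good.* Let $\delta=(c_2/(4k))^2\lambda^8$. By Lemma 2 and Markov's inequality, we may assume that every path with $x(p)\le T+\delta$ satisfies $\|Z(p)-Z^*\|\le\sqrt{L\delta}/\lambda$. For such a path, (1) and (5) give

$$Q(p_{sum})-Q(p)\le2k\|Z^*\|\,\|Z(p)-Z^*\|\le2kL\sqrt\delta/\lambda^2=\tfrac12c_2\lambda^2L.$$

Comparing with (6), we see that $x(p_{norm})>T+\delta$. Hence, $K_0\ge N(\delta)$.

By Theorem 2, $\log N(\delta)\ge c\lambda^4\sqrt L$ except with probability $C\exp(-c\lambda^4\sqrt L)$. This is at most $C\lambda$, because $\lambda^4\sqrt L\ge1/\lambda$. The final assertions follow by taking $\lambda$ to be a small constant and $\lambda=L^{-1/10}$, respectively. ■

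### 4.2. Random Networks

Now fix $k\ge2$ and a real number $d>1$. Join each pair of $n$ nodes independently with probability $d/n$. Each edge has one uniform cost vector and may be used in both directions. The terminals are two fixed nodes.

Let $\alpha>0$ be the solution of

$$d\Big(\frac{1-\mathrm e^{-\alpha}}{\alpha}\Big)^k=1 .$$

The density proportional to $\mathrm e^{-\alpha y}$ on $[0,1]$ has mean and variance

$$\bar c=\frac1\alpha-\frac1{\mathrm e^\alpha-1},\qquad \varsigma^2=\frac1{\alpha^2}-\frac{\mathrm e^\alpha}{(\mathrm e^\alpha-1)^2}.$$

Put $\theta=\alpha\varsigma^2/\bar c$ and $A=\exp(-\theta\chi^2_{k-1}/2)$, where $\chi^2_{k-1}$ is chi-squared with $k-1$ degrees of freedom. Then,

$$\phi:=\mathbb EA=(1+\theta)^{-(k-1)/2}.$$

We use the following result of Daly, Schulte, and Shneer [5, Theorem 1.1(a) and (1.8)]; see also [3]. Let $p_1,p_2,\dots$ be the paths in increasing order of weight. Conditionally on the terminals being connected, an event whose probability has a positive limit, for every fixed $j$,

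$$\big(\mathrm e^{\alpha x(p_i)}/n\big)_{i\le j}\ \Rightarrow\ (\tau_i/S)_{i\le j}. \tag{7}$$

Here, $\tau_1<\tau_2<\cdots$ is a unit-rate Poisson process and $S>0$ is an independent random variable. The theorem in [5] also records the number of edges of each path. The first-moment estimates in [5, Lemma 2.5 and (2.8)] provide the tightness needed to drop that coordinate and to order the points. We also use the bound [5, Lemma 2.5(a)]

$$\sum_{h\ge1}d^h\Pr(S_h\le y)\le C\mathrm e^{\alpha y}\qquad(y\ge0), \tag{8}$$

where $S_h$ is a sum of $h$ independent weights.

**Theorem 4.** *Conditionally on the terminals being connected, as $n\to\infty$,*

$$\Pr(K=j)\to\phi(1-\phi)^{j-1}\quad(j\ge1),\qquad \Pr(p_{sum}=p_{norm})\to\mathbb E\frac{A}{g(A)}\ge\phi,$$

*where $g(a)=\mathbb E\max\{a,A\}$. For $k=3$, the second limit is $\log(1+\theta)/\theta$.*

**Proof.** Put $\rho=\alpha^{-1}\log n$, fix $y$, and call $p\in\mathcal P$ *short* if $x(p)\le\rho+y$. By exchangeability, the covariance of $Z_e$ given $x_e$ is $\sigma^2(x_e)\Pi$, where $\Pi$ is the projection onto $\mathbf 1^\perp$ and $\sigma^2(x_e)\le x_e$.

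*Step 1: Variances.* Let $\tilde{\Pr}$ be the law under which each cost vector has density $d\,\mathrm e^{-\alpha x_e}$. Its components are independent, with mean $\bar c$ and variance $\varsigma^2$, and its conditional law given $x_e$ is unchanged. Thus, with $\kappa=\varsigma^2/(k\bar c)$, the bounded variable $\sigma^2(x_e)-\kappa x_e$ has mean zero under $\tilde{\Pr}$.

The expected number of short paths with $h$ edges whose weights have a given property $\mathcal H$ is at most

$$n^{-1}d^h\Pr(S_h\le\rho+y,\ \mathcal H)\le\mathrm e^{\alpha y}\,\tilde{\Pr}(S_h\le\rho+y,\ \mathcal H).$$

Apply Hoeffding's inequality and add over $h$. With probability tending to one, every short path has at most $C\log n$ edges and satisfies

$$\Big|\sum_{e\in p}\sigma^2(x_e)-\kappa x(p)\Big|\le(\log n)^{2/3}.$$

*Step 2: Overlaps.* Consider a short path $p$ with at most $C\log n$ edges, and a path $q$ that joins two nodes of $p$ and has no edge or interior node on $p$. By (8), the expected number of such pairs with $x(q)\le\rho-3\alpha^{-1}\log\log n$ is $O((\log n)^2(\log n)^{-3})$.

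Every path of $\mathcal P$ other than $p$ contains a subpath $q$ of this kind. So, with probability tending to one, any two short paths share edges of total weight $O(\log\log n)$.

*Step 3: Independent penalties.* Fix $j$. By (7), the paths $p_1,\dots,p_j$ are all short with probability close to one when $y$ is large, and $x(p_i)/\rho\to1$ in probability.

Condition on the graph and the weights. By Step 2, the shared edges contribute $o(\sqrt\rho)$ to the imbalances, in probability. The remaining contributions are independent sums of bounded vectors. By Step 1 and the central limit theorem, the vectors $Z(p_i)/\sqrt{\kappa\rho}$ converge to independent standard Gaussian vectors in $\mathbf 1^\perp$, independent of the limit in (7).

By (1),

$$\alpha\big(\sqrt k\|f(p_i)\|-x(p_i)\big)=\frac{\alpha k\|Z(p_i)\|^2}{2\rho}+o_{\Pr}(1).$$

Since $\alpha k\kappa=\theta$, these variables converge to independent copies of $\theta\chi^2_{k-1}/2$. Therefore, the pairs $(\mathrm e^{\alpha x(p_i)},\mathrm e^{\alpha\sqrt k\|f(p_i)\|})/n$ converge jointly to $(\tau_i,\tau_i/A_i)/S$, where the $A_i$ are independent copies of $A$.

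The first $j$ paths determine $K$ and $K_0$ whenever $x(p_j)>\sqrt k\|f(p_1)\|$. The limiting probability of this event tends to one as $j$ grows. So we may compute the laws of $K$ and $K_0$ in the limiting process, where ties have probability zero.

*Step 4: The limit laws.* The values $\tau_i/A_i$ form a Poisson process of rate $\phi$. Given that their minimum is $z$, the other points with $\tau_i<z$ are Poisson in number, with mean $(1-\phi)z$. The limit of $\Pr(K=j)$ is therefore

$$\int_0^\infty\phi\,\mathrm e^{-\phi z}\,\mathrm e^{-(1-\phi)z}\frac{((1-\phi)z)^{j-1}}{(j-1)!}\,dz=\phi(1-\phi)^{j-1}.$$

A point $(\tau,a)$ is first in both orders if no other point $(\tau',a')$ has $\tau'<\tau\max\{1,a'/a\}$. This has probability $\exp(-\tau g(a)/a)$. Integrating over $\tau$ and $a$ gives $\mathbb E[A/g(A)]$, which is at least $\phi$ because $g(A)\le1$.

For $k=3$, $A$ has the law of $U^\theta$ with $U$ uniform on $[0,1]$, and $g(u^\theta)=(1+\theta u^{\theta+1})/(1+\theta)$. Thus,

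$$\mathbb E\frac A{g(A)}=\int_0^1\frac{(1+\theta)u^\theta}{1+\theta u^{\theta+1}}\,du=\frac{\log(1+\theta)}{\theta}.\qquad■$$

## 5. EXAMPLE

Table 1 evaluates Theorem 4 for mean degree $d=5$. The value $1+1/\phi$ is the mean of the limit law of the number of ranked paths, including the one that triggers the stopping condition. The last column reproduces the counts in [14, Table 4] for 1000 nodes, 5000 arcs, and uniform costs. Those instances are directed, contain a Hamiltonian cycle, and have integer costs, so the comparison is only indicative.

TABLE 1. The limit law for $d=5$.

| $k$ | $\alpha$ | $\theta$ | $\phi$ | $1+1/\phi$ | Reported in [14] |
|---|---|---|---|---|---|
| 2 | 1.902 | 0.381 | 0.85 | 2.18 | 2 |
| 5 | 0.682 | 0.125 | 0.79 | 2.27 | 2 |
| 10 | 0.331 | 0.058 | 0.78 | 2.29 | 3 |

In each case, the two optimal paths coincide with limiting probability greater than $3/4$.

For the square grids of [14], the terminals are opposite corners and $L=2(\sqrt n-1)$. Theorem 3 then gives the order $n^{1/4}$ for $\log K_0$ and $\log K$. Its constants are not optimized, and it makes no numerical prediction for the 900-node instances tested there.

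## 6. CONCLUSIONS

In this work, the ranking algorithm for the minimum-norm path was analyzed for a fixed number of criteria with independent uniform costs. In every network, the algorithm explores a range of weights whose expected width is at most $k/2$. What changes from one network to another is the number of paths in that range. In sparse Erdős–Rényi networks, the competing paths are almost disjoint, and their number has a geometric limit law. In grids, local detours can be combined freely. The logarithm of the number of ranked paths then has order $\sqrt L$, and so does the logarithm of the position of the optimum.

Integer costs and the circular and cubic distributions of [14] are not covered by these results. It remains open whether $\log N(\Delta)/\sqrt{L\Delta}$ converges in grids, and whether the factor $\Lambda$ in Theorem 1 can be removed for all networks of bounded degree.

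## REFERENCES

[1] R. Beier and B. Vöcking, Typical properties of winners and losers in discrete optimization, SIAM J Comput 35 (2006), 855–881.

[2] J. van den Berg and H. Kesten, Inequalities for the time constant in first-passage percolation, Ann Appl Probab 3 (1993), 56–80.

[3] S. Bhamidi, R. van der Hofstad, and G. Hooghiemstra, Universality for first passage percolation on sparse random graphs, Ann Probab 45 (2017), 2568–2630.

[4] C. Carlson, Y. Makarychev, and R. Mosenzon, Hardness of approximation for shortest path with vector costs, arXiv:2510.21058, 2025.

[5] F. Daly, M. Schulte, and S. Shneer, First passage percolation on Erdős–Rényi graphs with general weights, arXiv:2308.12149, 2023.

[6] H. Duminil-Copin, H. Kesten, F. Nazarov, Y. Peres, and V. Sidoravicius, On the number of maximal paths in directed last-passage percolation, arXiv:1801.05777, 2018.

[7] P. Erdős, On a lemma of Littlewood and Offord, Bull Am Math Soc 51 (1945), 898–902.

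[8] D.S. Fisher and D.A. Huse, Directed paths in a random potential, Phys Rev B 43 (1991), 10728–10742.

[9] L. Fontes and C.M. Newman, First passage percolation for random colorings of $\mathbb Z^d$, Ann Appl Probab 3 (1993), 746–762.

[10] A. Frieze and T. Tkocz, Shortest paths with a cost constraint: A probabilistic analysis, arXiv:2005.12241, 2020.

[11] A. Jacquet, Geodesics in first-passage percolation cross any pattern, arXiv:2204.02021, 2022.

[12] Y. Makarychev, M. Ovsiankin, and E. Tani, Approximation algorithms for $\ell_p$-shortest path and $\ell_p$-network design, Proc 51st Int Colloq Automata, Languages, and Programming, 2024.

[13] S. Nakajima, On properties of optimal paths in first passage percolation, arXiv:1709.03647, 2017.

[14] J.M.P. Paixão, E.Q.V. Martins, M.S. Rosa, and J.L.E. Santos, The determination of the path with minimum-cost norm value, Networks 41 (2003), 184–196.

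[15] H. Röglin and S.-H. Teng, Smoothed analysis of multiobjective optimization, Proc 50th IEEE Symp Foundations of Computer Science, 2009, pp. 681–690.

[16] Y. Yu, Some stochastic inequalities for weighted sums, Bernoulli 17 (2011), 1044–1053.
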